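# Optimal Edit-Robust Semantic Watermarks for Black-Box Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how reliably a distortion-free watermark can be detected from one edited output when the generator is available only through sampling. Yossef, Patashnik, and Zamir recently watermarked such generators by returning one of $N$ candidates, and bounded the detection rate of unedited outputs in terms of a semantic entropy $H$. Under the same hypothesis, we give an exactly distortion-free scheme whose guarantee holds after any key-independent edit that keeps the embedding's cosine similarity at least $\rho$. We also prove a matching limit for every scheme of this kind. The two bounds identify the logarithm of the optimal worst-case miss probability up to an additive $O(\sqrt{\log N\log\log N})$.

In particular, for entropy measured at radius $\varepsilon$ and false-positive rate $\alpha\to0$, detection has a sharp threshold at
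$$\min\{N,e^H\}=\alpha^{-\gamma},\qquad \gamma=\frac{\varepsilon}{\varepsilon-(1-\rho^2)}.$$
Above this exponent, our detection rate after editing tends to one. Below it, the worst-case rate of every scheme tends to zero. For the earlier scheme with any fixed Hamming search radius, the worst-case rate tends to zero for all $N$ and $H$.

## 1 Introduction

Many generators can be used only through an interface that returns finished samples. One can still watermark them by drawing several samples and letting a secret key decide which to release. If the released sample has the original distribution on average over the key, the watermark is called distortion-free.

Yossef, Patashnik, and Zamir (2026) make this decision depend on a semantic embedding, so that the mark can outlast edits. They hash each candidate's embedding with $M$ random hyperplanes and apply Gumbel selection to keyed scores of the hash codes. Their main detection result (their Theorem 4) states that, at false-positive rate $1-\tau$,
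$$\mathrm{TPR}\ \ge\ 1-\tau+\frac{1-q}{1+(N-1)q}\,(\tau-\tau^N),\qquad q=e^{-H}+(1-e^{-H})\Big(1-\frac{\arccos(1-\varepsilon)}{\pi}\Big)^M. \tag{1}$$
Here $e^{-H}$ is the probability that two independent outputs are within cosine distance $\varepsilon$.

Bound (1) concerns unedited outputs. Robustness is treated separately, through the probability that an edit preserves the hash code. The two guarantees conflict at small false-positive rates, because detection needs long codes and long codes rarely survive an edit. This leaves open whether semantic entropy suffices for confident detection of an edited output, and how many candidates that would take.

We answer both questions. Our detector tests whether the embedding has a large projection on one of several secret Gaussian directions. These scores degrade gradually under edits, but they are correlated across candidates, so Gumbel selection no longer preserves the output distribution. We restore exact preservation by matching candidates to a list that holds the true directions together with freshly sampled decoys.

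Our contributions are as follows.

1. We give an exactly distortion-free scheme and bound its miss probability after editing, for every generator and encoder, in terms of semantic entropy (Theorems 3 and 4).
2. We show that the exponent in this bound is optimal, and derive a sharp threshold in both the number of candidates and the entropy (Theorem 5 and Corollary 6).
3. For the earlier scheme, we sharpen (1) and prove that no code length gives a nonvanishing guarantee after editing as the false-positive rate tends to zero (Proposition 7).

## 2 Related works

The access model and the definition of semantic entropy come from Yossef et al. (2026), the closest work to ours. They also prove the ceiling $\mathrm{TPR}\le N\cdot\mathrm{FPR}$, which involves neither edits nor entropy. Selection among samples appears earlier in WaterMax (Giboulot and Furon, 2024) and, in distortion-free form, in Bahri and Wieting (2024). PMark splits candidates at medians of embedding projections, and its distortion-free version resamples the model during detection (Huo et al., 2025). SemField scores text along a single keyed Gaussian direction (Gumma et al., 2026).

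Huang et al. (2023) treat optimal model-agnostic watermarking as a coupling problem and use a marriage-type theorem. Tsur et al. (2025) build couplings by optimal transport. Limits under attack are known for Gaussian hosts (Comesaña et al., 2008), symbol tampering (Francati et al., 2025), and latent-space embedding (Jeon et al., 2026). To our knowledge, the dependence of robust detection on the sample budget and semantic entropy has not been determined before.

Several of our ingredients come from other areas. The acceptance region is a union of the spherical filters used in nearest-neighbor search (Becker et al., 2016; Andoni et al., 2017; Christiani, 2017). Noise-stability inequalities are a standard source of lower bounds there (O'Donnell et al., 2014; Andoni et al., 2017). The fact that matching two batches preserves their marginals is familiar from minibatch optimal transport (Fatras et al., 2021; Pooladian et al., 2023).

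## 3 Preliminaries

We fix a prompt and identify a generator with its output distribution $P$. An encoder maps an output $x$ to a unit vector $z(x)\in\mathbb R^d$. We write $\Phi$ for the standard normal distribution function, $Q=1-\Phi$, and $x_+=\max\{x,0\}$. Logarithms are natural.

For a given encoder, a *level-$\alpha$ scheme with $N$ candidates* consists of a random key $\kappa$, a selector, and a detector. The selector receives the key and $N$ independent samples from $P$, drawn independently of the key. It returns one of them, possibly using private randomness. The detector $D_\kappa(y)\in\{0,1\}$ does not depend on $P$. For every $P$, we require that:

- averaged over the key, the returned output has distribution $P$;
- a sample from $P$ independent of the key is accepted with probability at most $\alpha$.

The latter probability is the false-positive rate (FPR). Applied to constant generators, the second requirement says that $\Pr_\kappa[D_\kappa(y)=1]\le\alpha$ for every $y$.

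A *$\rho$-edit* is a possibly randomized map $x\mapsto y$ with $\langle z(x),z(y)\rangle\ge\rho$ almost surely. It may be designed with full knowledge of the generator, encoder, and scheme, but it does not see the key. The identity map is a $\rho$-edit. The true-positive rate (TPR) is the probability that the detector accepts the edited watermarked output. Both rates average over the key, as in (1).

Our key consists of independent uniform and Gaussian variables. This idealization plays the role of the ideal-PRF assumption of Yossef et al.

## 4 Semantic Entropy under Edits

Fix $\varepsilon\in(0,1)$ and put $s=1-\varepsilon$. Two outputs are *close* if $\langle z(x),z(x')\rangle\ge s$, and *far* otherwise.

**Definition 1 (Semantic entropy; Yossef et al., 2026).** For independent $X,X'\sim P$,
$$H_{\rm sem}(P)=-\log\Pr[X\text{ and }X'\text{ are close}].$$

Entropy cannot help if edits are too large. Suppose that $0\le\rho<\sqrt s$, and take orthonormal vectors $e_0,e_1,\dots,e_k$. The embeddings $\rho e_0+\sqrt{1-\rho^2}\,e_i$ are pairwise far, so their uniform distribution has entropy $\log k$. Yet a $\rho$-edit can send all of them to $e_0$, which forces $\mathrm{TPR}\le\alpha$.

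From now on we assume $\sqrt s<\rho<1$ and set
$$r=\sqrt{\frac{\rho^2-s}{1-s}},\qquad \sigma=\sqrt{1-r^2},\qquad L=\log N,\qquad A=\log\frac1\alpha .$$
In the hardest instances, all outputs share a common component, and $r$ is the correlation that an edit retains with the rest of the embedding. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\varepsilon$ and $\rho$.

**Definition 2 (Detection exponent).** For real $x$ and $a\ge0$, let
$$\psi(x,a)=\frac{\big(r\sqrt{x_+}-\sqrt a\,\big)_+^2}{1-r^2}.$$
The detection exponent is
$$\mathcal E(L,H,A)=\min\Big\{\psi(L,A),\ \min_{0\le h\le A}\big[h+\psi(H-2h,\,A-h)\big]\Big\}.$$

The first term is the limit set by the sample budget. The second arises because a generator of entropy about $H$ can place mass $e^{-h}$ on only about $e^{H-2h}$ outputs. A scheme can protect those outputs by reserving a fraction $e^{-h}$ of its keys for them and testing at level about $\alpha e^{h}$ on those keys. Positive values of $h$ can matter. For $r^2=0.99$ and $H=1.5A$, the bracket exceeds $4A$ at $h=0$ and equals $A/2$ at $h=A/2$.

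## 5 Method

Let $N\ge3$ and $\alpha\in(0,1)$. The key is $\kappa=(U,g_1,g_2,\dots)$, where $U$ is uniform on $(0,1]$, each $g_\ell$ is a standard Gaussian vector in $\mathbb R^d$, and all are independent. Let $\alpha_0\in(0,\alpha)$ solve $\alpha_0(1+\log(1/\alpha_0))=\alpha$. The value of $U$ determines a level $a$, a number of directions $m$, and a threshold $t$:
$$a=\min\{1,\alpha_0/U\},\qquad m=\big\lceil L^4a^{-s/(\rho^2-s)}\big\rceil,\qquad \Phi(t)^m=1-a. \tag{2}$$
When $a=1$, we have $t=-\infty$.

A *frame* $F$ is a list of $m$ independent standard Gaussian vectors. It assigns an output the score
$$S_F(x)=\max_{g\in F}\langle g,z(x)\rangle .$$
The *secret frame* is $F^\star=(g_1,\dots,g_m)$. The size $m$ is chosen so that some direction aligns well with any component shared by the candidates, while the threshold stays low enough to tolerate edits.

Generation has two stages. We split the candidates into classes of pairwise far outputs and let $U$ choose a class. Small values of $U$ choose the classes formed last, which may be small and are therefore tested at a more generous level. We then match the chosen class to frames.

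**Algorithm 1: Watermarked generation with decoy matching**

1. Draw $x_1,\dots,x_N$ from $P$. The *degree* of a candidate is the number of other candidates close to it. Order the candidates by increasing degree, breaking ties by index.
2. Set $R_1=[N]$. For $c=1,2,\dots$, while $R_c$ is nonempty, scan $R_c$ in this order. Add a candidate to the class $I_c$ if it is far from all those already added. Set $R_{c+1}=R_c\setminus I_c$.
3. Let $I=I_c$ for the index $c$ with $|R_{c+1}|<UN\le|R_c|$, and let $n=|I|$.
4. Draw $n-1$ fresh frames. Insert $F^\star$ at a uniformly random position $J\in[n]$ to obtain $F_1,\dots,F_n$.
5. With a fixed deterministic algorithm that is not given $J$, find a bijection $\phi:[n]\to I$ maximizing $\min_j S_{F_j}(x_{\phi(j)})$.
6. Return $x_{\phi(J)}$.

**Algorithm 2: Detection**

1. Compute $m$ and $t$ from (2).
2. Accept the input $y$ if and only if $S_{F^\star}(y)\ge t$.

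Generation makes $N$ generator calls and $N$ encoder calls. Step 5 is a bottleneck assignment problem, so the remaining work is $O(N^2md+N^3)$ arithmetic operations. Whenever $\mathcal E>0$ we have $A<r^2L$, and hence $m\le N^{s/(1-s)}L^{O(1)}$. The running time is then polynomial in $N$ and $d$.

## 6 Theoretical Guarantees

We begin with validity, which needs no entropy assumption.

**Theorem 3 (Distortion-free generation).** *For every generator and encoder, the output of Algorithm 1, averaged over the key, has distribution exactly $P$. Algorithm 2 accepts each fixed input with probability exactly $\alpha$.*

The proof is in Appendix B. Our main result, proved in Appendix C, bounds the miss probability after an edit.

**Theorem 4 (Semantic entropy and detection after edits).** *Let $N\ge3$, $\alpha\in(0,1)$, and $H\ge0$. For every encoder, every generator with $H_{\rm sem}(P)\ge H$, and every $\rho$-edit, Algorithms 1 and 2 satisfy*
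$$1-\mathrm{TPR}\ \le\ \exp\Big(-\mathcal E(L,H,A)+C\sqrt{L\log L}\Big).$$

The bound does not depend on the embedding dimension. Appendix D shows that no other choice of key, selector, or detector improves its exponent.

**Theorem 5 (Matching limit).** *Let $N\ge3$, $\alpha\in(0,1/4]$, and $H\ge0$. There is an encoder with the following property. For every level-$\alpha$ scheme with $N$ candidates, some generator with $H_{\rm sem}(P)\ge H$ and some $\rho$-edit satisfy*
$$1-\mathrm{TPR}\ \ge\ \exp\Big(-\mathcal E(L,H,A)-C\big(1+\sqrt{\mathcal E(L,H,A)}\,\big)\Big).$$

Define the optimal worst-case miss probability by
$$\delta^*(N,H,\alpha)=\sup_{\text{encoders}}\ \inf_{\text{schemes}}\ \sup_{H_{\rm sem}(P)\ge H,\ \rho\text{-edits}}(1-\mathrm{TPR}).$$
Since $\mathcal E\le L/\sigma^2$, the two theorems give $\log(1/\delta^*)=\mathcal E+O(\sqrt{L\log L})$ for $\alpha\le1/4$.

**Corollary 6 (Sharp threshold).** *Let $\alpha\to0$ with $N=\alpha^{-\nu+o(1)}$ and $e^H=\alpha^{-\eta+o(1)}$, where $\nu,\eta>0$ are fixed. Then $\delta^*=\alpha^{\mathcal E(\nu,\eta,1)+o(1)}$. Moreover, with*
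$$\gamma=\frac1{r^2}=\frac{\varepsilon}{\varepsilon-(1-\rho^2)},$$

1. *if $\min\{\nu,\eta\}>\gamma$, our scheme's miss probability is at most a fixed positive power of $\alpha$ for all small $\alpha$;*
2. *if $\min\{\nu,\eta\}<\gamma$, then $\delta^*\to1$.*

For example, take the radius $\varepsilon=0.5$ at which Yossef et al. tabulate entropy. Edits with $\rho=0.95$ give $\gamma\approx1.24$, and edits with $\rho=0.9$ give $\gamma\approx1.61$. The ceiling $\mathrm{TPR}\le N\alpha$ only forces $\nu\ge1$.

Finally, we compare with the hash-based scheme. Its boundary-aware detector inspects the observed code and certain codes within Hamming distance $b$ of it. The case $b=0$ is the exact-code detector, and Yossef et al. use $b=1$ in their main experiments.

**Proposition 7 (Hash-based selection).** *Consider the scheme of Yossef et al. with $N\ge2$, $M$ hyperplanes, and threshold $\tau\in(0,1)$.*

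1. *Let $\chi$ be the least concave function on $[1,N]$ with $\chi(k)\ge\tau^{N/k}$ for $k=1,\dots,N$. Without edits, the exact-code detector satisfies $\mathrm{TPR}\ge1-\chi(1+(N-1)q)$. This is at least the right side of (1).*
2. *Suppose the detector has a fixed margin, Hamming radius $b$, and false-positive rate $\alpha$. After any edit with cosine similarity exactly $\rho$, every generator has*
$$\mathrm{TPR}\le\alpha+\min\Big\{2^M\alpha,\ \Pr\big[\mathrm{Bin}(M,\arccos(\rho)/\pi)\le b\big]\Big\}.$$
*For fixed $b$, this tends to zero with $\alpha$, uniformly in $M$, $N$, and the generator.*

At $N=32$, $q=0.1$, and $\tau=0.8$, the first part raises the guarantee from about $0.38$ to about $0.81$. The second part shows that Theorem 4 cannot be obtained from a better analysis of that scheme with fixed $b$.

## 7 Organization of the Appendices

Appendix A collects the standard results we use and two properties of $\psi$. Appendix B proves validity, and Appendix C proves the detection bound. Appendix D proves the matching limit and the threshold. Appendix E treats hash-based selection.

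## 8 Limitations and Future Work

- **Small budgets.** The error term in Theorem 4 is not optimized, and the bound is intended for large $N$. We report no experiments and claim no gain for Algorithm 1 at budgets such as $N=32$.
- **Worst-case optimality.** Theorem 5 uses a high-dimensional encoder. A particular encoder or a restricted family of edits may permit better detection.
- **Key reuse.** The guarantees concern one output and average over the key, and our test level varies with $U$. We do not treat editors who learn about the key from other outputs or from detector queries.

## 9 Conclusion

Semantic entropy is enough to detect a distortion-free black-box watermark in a single edited output. At false-positive rate $\alpha$, the worst case takes $\alpha^{-\gamma+o(1)}$ candidates and entropy $(\gamma+o(1))\log(1/\alpha)$. Above this threshold, Gaussian scores with decoy matching attain the optimal miss exponent.

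## Appendix A: Formal Preliminaries

We use the following standard results.

**Gaussian tails.** For $x\ge0$,
$$\max\Big\{e^{-(x+2)^2/2},\ \frac{e^{-x^2/2}}{3(1+x)}\Big\}\le Q(x)\le e^{-x^2/2}. \tag{3}$$
Hence $Q^{-1}(p)\le\sqrt{2\log(1/p)}$ for $p\in(0,1)$, and $Q^{-1}(p)\ge\sqrt{2\log(1/p)}-2$ for $p\in(0,1/2]$.

**Chernoff bound.** If $Y$ is binomial and $x\ge6\,\mathbb EY$, then $\Pr[Y\ge x]\le2^{-x}$.

**Slepian's inequality (1962).** Let $(X_i)$ and $(Y_i)$ be centered Gaussian vectors with unit variances and $\mathbb EX_iX_j\le\mathbb EY_iY_j$ for all $i,j$. Then $\Pr[\max_iX_i\ge T]\ge\Pr[\max_iY_i\ge T]$ for every $T$.

**Borell's inequality (1985; see Mossel and Neeman, 2015, for functions).** Let $V,V'$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $f,g:\mathbb R^d\to[0,1]$ be measurable, with $\mathbb Ef(V)=p$ and $\mathbb Eg(V)=a$. Then
$$\mathbb E\big[f(V)\,g(rV+\sigma V')\big]\le\Pr\big[Z\ge Q^{-1}(p),\ Z'\ge Q^{-1}(a)\big],$$
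where $Z,Z'$ are jointly Gaussian standard normals with correlation $r$.

**Harris's inequality (1960).** For bounded functions $f,g$ of independent real variables, with $f$ nonincreasing and $g$ nondecreasing in each variable, $\mathbb E[fg]\le\mathbb Ef\,\mathbb Eg$.

The function $\psi$ is nondecreasing in its first argument and nonincreasing in its second. We need two further properties.

**Lemma 8 (Shifting the exponent).** *Let $a,w\ge0$.*

1. *If $x\ge0$, then $\psi(x+w,a+w)\le\psi(x,a)$.*
2. *If $x\le L$, then $\psi(x-w,a+w)\ge\psi(x,a)-4\sqrt{Lw}/\sigma^2$.*

*Proof.* In the first part, the left side vanishes if $x\le a$. If $x>a$, the function $w\mapsto r\sqrt{x+w}-\sqrt{a+w}$ has negative derivative.

In the second part, $y=(r\sqrt{x_+}-\sqrt a)_+$ is at most $\sqrt L$, and the shift lowers it by at most $2\sqrt w$. Now use $(y-2\sqrt w)_+^2\ge y^2-4y\sqrt w$. ∎

## Appendix B: Proof of Distortion-Free Generation

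As in Yossef et al., we reduce distortion-freeness to uniform selection of an index.

**Lemma 9 (Uniform selection).** *Given the candidates, Algorithm 1 selects each index with probability $1/N$.*

*Proof.* The classes depend only on the candidates, and step 3 chooses $I_c$ with probability $|I_c|/N$. Condition also on $U$, which fixes $I$, $n$, and $m$. For every value of $J$, the frames $F_1,\dots,F_n$ are independent and have the same fixed law. The list is therefore independent of $J$, and so is $\phi$. Since $J$ is uniform and $\phi$ is a bijection, $\phi(J)$ is uniform on $I$. ∎

*Proof of Theorem 3.* By Lemma 9, the output lies in a measurable set $B$ with probability $\mathbb E\big[\frac1N\sum_i\mathbf 1\{x_i\in B\}\big]=P(B)$.

For a fixed input $y$, the variables $\langle g_\ell,z(y)\rangle$ are independent standard normals. Given $U$, the detector thus accepts with probability $1-\Phi(t)^m=a$. Finally,
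$$\mathbb Ea=\alpha_0+\int_{\alpha_0}^1\frac{\alpha_0}{\mu}\,d\mu=\alpha. \qquad ∎$$

## Appendix C: Semantic Entropy and Detection after Edits

The proof has three steps. Entropy makes the chosen class large. A large class has a matching in which every score is high. A high score is unlikely to fall below the threshold after an edit.

**Lemma 10 (Size of the chosen class).** *Suppose $H_{\rm sem}(P)\ge H$. Given $U=\mu$, with probability at least $1-(N+1)2^{-L^2}$,*
$$n\ge\frac{\min\{\mu N,\ \mu^2e^H\}}{288L^2}.$$

*Proof.* Since $n\ge1$, we may assume $\mu N\ge288L^2$. Let $p(x)$ be the probability that a fresh sample is close to $x$, so that $\mathbb Ep(X)\le e^{-H}$. Call $x$ *heavy* if $p(x)>12e^{-H}/\mu$.

By Markov's inequality, a candidate is heavy with probability at most $\mu/12$. By the Chernoff bound, fewer than $\mu N/2$ candidates are heavy, except with probability $2^{-\mu N/2}\le2^{-L^2}$.

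Given a candidate that is not heavy, its degree is binomial with mean at most $12Ne^{-H}/\mu$. Put $D=72Ne^{-H}/\mu+L^2$. By the Chernoff bound and a union bound, all such candidates have degree below $D$, except with probability $N2^{-L^2}$.

Assume that neither exception occurs. The chosen class is extracted from a set $R_c$ of size at least $\mu N$. At least $\mu N/2$ members of $R_c$ have degree below $D$, and these are scanned first. Each is either added to the class or is close to an earlier added candidate, whose degree is also below $D$. Hence $n(D+1)\ge\mu N/2$. Since $L>1$, we have $D+1\le\max\{144Ne^{-H}/\mu,\ 4L^2\}$, and the claim follows. ∎

The next lemma combines Slepian's inequality with the classical union bound for perfect matchings in random bipartite graphs.

**Lemma 11 (A matching with high scores).** *Fix $n$ pairwise far outputs and draw $n$ independent frames of size $m$. Let $u,v\ge0$ satisfy $nQ(v)\le1$, and put*
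$$T=\sqrt s\,u+\sqrt{1-s}\,v,\qquad \beta=nm\,Q(u)Q(v).$$
*With probability at least $1-4n^2e^{-\beta/4}$, some bijection between frames and outputs has all scores at least $T$.*

*Proof.* Join a frame to an output when the score is at least $T$. Fix $j$ of the outputs. Their projections on one Gaussian vector have unit variances and covariances below $s$. We compare these with $\sqrt s\,Z_0+\sqrt{1-s}\,Z_i$ for $1\le i\le j$, where the $Z_i$ are independent standard normals. By Slepian's inequality, some projection reaches $T$ with probability at least
$$\Pr\big[Z_0\ge u,\ \max_{1\le i\le j}Z_i\ge v\big]\ge Q(u)\big(1-e^{-jQ(v)}\big)\ge\tfrac12\,jQ(u)Q(v).$$
The last step uses $jQ(v)\le1$. A given frame therefore has no edge to these $j$ outputs with probability at most $e^{-\beta j/(2n)}$.

If there is no perfect matching, Hall's theorem gives, for some $j$, a set of $j$ outputs and a set of $n-j+1$ frames with no edge between them. Frames are independent, so this has probability at most
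$$\sum_{j=1}^n\binom nj\binom n{n-j+1}\exp\Big(-\frac{\beta j(n-j+1)}{2n}\Big).$$
Let $\ell=\min\{j,n-j+1\}$. The product of binomial coefficients equals $\binom n\ell\binom n{\ell-1}\le n^{2\ell}$, and $j(n-j+1)\ge\ell n/2$. The sum is thus at most $2\sum_{\ell\ge1}(n^2e^{-\beta/4})^\ell$. This is at most $4n^2e^{-\beta/4}$ if $n^2e^{-\beta/4}\le1/2$, and otherwise the lemma is trivial. ∎

**Lemma 12 (Detection within a class).** *Let $N$ be large in terms of $\varepsilon$ and $\rho$. Condition on the candidates and on $U$, and let $B=\log(1/a)$. After any $\rho$-edit, the conditional miss probability is at most*
$$\exp\big(-\psi(\log n,B)+C\sqrt{L\log L}\,\big).$$

*Proof.* Write $\psi=\psi(\log n,B)$. We may assume $\psi>0$ and $a<1$. Define
$$T_0=\sqrt{\frac{2B}{\rho^2-s}},\qquad u=\sqrt s\,T_0,\qquad v=\sqrt{2\log n},\qquad \Delta=v-\sqrt{1-s}\,T_0,$$
and let $T=\sqrt s\,u+\sqrt{1-s}\,v$. Then $r\Delta=\sqrt2\,(r\sqrt{\log n}-\sqrt B)>0$. Direct substitution gives
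$$T=T_0+\sqrt{1-s}\,\Delta,\qquad u^2+v^2-T^2=s\Delta^2,\qquad \psi=\frac{(\rho^2-s)\Delta^2}{2(1-\rho^2)}. \tag{4}$$
By (2), we also have $L^4e^{u^2/2}\le m\le2L^4e^{u^2/2}$.

*The score before editing.* We have $nQ(v)\le1$, $v\le\sqrt{2L}$, and $u\le T_0\le v/\sqrt{1-s}$. By (3), the quantity $\beta$ in Lemma 11 satisfies
$$\beta\ge\frac{L^4}{9(1+u)(1+v)}\ge L^3/C .$$
Step 5 maximizes the smallest matched score. The returned candidate therefore has score at least $T$ under $F^\star$, except with probability $4N^2e^{-\beta/4}$. For large $N$ this is at most $e^{-\psi}$, because $\psi\le L/\sigma^2$.

*The threshold.* Let $c=\sqrt{2\log(2L^4)}$. If $t>0$, then $a\le mQ(t)\le me^{-t^2/2}$, so
$$t^2\le2B+u^2+c^2=\rho^2T_0^2+c^2 .$$
In all cases, $t\le\rho T_0+c$. With $b=\rho\sqrt{1-s}\,\Delta$, this reads $t-\rho T\le c-b$.

*The score after editing.* The edit does not see the key. We may therefore draw an edited version $y_i$ of each $x_i$, $i\in I$, before drawing any frame, and condition on these versions. Suppose the returned candidate scores at least $T$ but its edited version is rejected. Then for some $i\in I$ and some $g\in F^\star$,
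$$\langle g,z(x_i)\rangle\ge T\quad\text{and}\quad\langle g,z(y_i)\rangle<t. \tag{5}$$
We take a union bound over all $nm$ pairs, so no conditioning on the selection is needed.

For a fixed pair, write the two projections as $Z$ and $\rho_iZ+\sqrt{1-\rho_i^2}\,Z'$, where $\rho_i\ge\rho$ and $Z,Z'$ are independent standard normals. Since $T\ge0$, event (5) implies $Z\ge T$ and $\sqrt{1-\rho_i^2}\,Z'<c-b$. Its probability is at most
$$\exp\Big(-\frac{T^2}2-\frac{(b-c)_+^2}{2(1-\rho^2)}\Big)\le\exp\Big(-\frac{T^2}2-\frac{b^2-2bc}{2(1-\rho^2)}\Big).$$
Multiplying by $nm\le2L^4e^{(u^2+v^2)/2}$ and applying (4) gives
$$2L^4\exp\Big(\frac{s\Delta^2}2-\frac{\rho^2(1-s)\Delta^2}{2(1-\rho^2)}+\frac{bc}{1-\rho^2}\Big)=2L^4\exp\Big(-\psi+\frac{bc}{1-\rho^2}\Big).$$
Here $b\le\sqrt{2L}$ and $c=O(\sqrt{\log L})$. Adding the two failure probabilities proves the lemma. ∎

*Proof of Theorem 4.* If $A>L$, then $\mathcal E=0$ and the bound is trivial. Since $\mathcal E\le L/\sigma^2$, bounded values of $N$ are covered by enlarging $C$. So assume that $A\le L$ and that $N$ is large.

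Let $A_0=\log(1/\alpha_0)$. Then $A_0-A=\log(1+A_0)$, which gives $A_0=O(L)$ and $A_0-A=O(\log L)$. When $U\le\alpha_0$, the detector always accepts. Otherwise write $U=e^{-h}$ with $0\le h<A_0$, so that $\log(1/a)=A_0-h$. Put
$$\lambda(h)=\min\{L-h,\ H-2h\}.$$
Lemmas 10 and 12 yield
$$1-\mathrm{TPR}\le(N+1)2^{-L^2}+e^{C\sqrt{L\log L}}\int_0^{A_0}\exp\Big(-h-\psi\big(\lambda(h)-\log(288L^2),\ A_0-h\big)\Big)\,dh. \tag{6}$$

Let $h'=\min\{h,A\}$ and $w=2(A_0-A)+\log(288L^2)$, so that $w=O(\log L)$. Since $0\le h-h'\le A_0-A$, monotonicity and Lemma 8(2) give
$$\begin{aligned}
h+\psi\big(\lambda(h)-\log(288L^2),\,A_0-h\big)
&\ge h'+\psi\big(\lambda(h')-w,\ A-h'+w\big)\\
&\ge h'+\psi\big(\lambda(h'),\,A-h'\big)-O(\sqrt{L\log L}).
\end{aligned}$$
If $\lambda(h')=H-2h'$, then $h'+\psi(\lambda(h'),A-h')\ge\mathcal E$ by definition. If $\lambda(h')=L-h'$, the same inequality holds, because Lemma 8(1) gives $\psi(L-h',A-h')\ge\psi(L,A)$.

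The integrand in (6) is therefore at most $\exp(-\mathcal E+O(\sqrt{L\log L}))$, on an interval of length $O(L)$. The first term of (6) is at most $e^{-\mathcal E}$ for large $N$. This proves the theorem. ∎

## Appendix D: The Matching Limit

We take $\mathbb R^d\setminus\{0\}$ as the output space, with encoder $z(x)=x/\|x\|$. We first bound the miss probability on a random instance and then extract a fixed generator and edit.

Let $W,V_1,V_1',V_2,V_2',\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the key. Define
$$x_i=\sqrt s\,W+\sqrt{1-s}\,V_i,\qquad y_i=\frac{\sqrt s}\rho\,W+\sqrt{1-\frac s{\rho^2}}\,\big(rV_i+\sigma V_i'\big). \tag{7}$$
All coordinates have variance one. Corresponding coordinates of $x_i$ and $x_j$ have covariance $s$ for $i\ne j$. Those of $x_i$ and $y_i$ have covariance $s/\rho+(\rho^2-s)/\rho=\rho$.

**Lemma 13 (Misses on the Gaussian instance).** *Suppose that $D_\kappa$ accepts each fixed input with probability at most $\alpha$. Let $i^\star\in\{0,1,\dots,k\}$ be a random index such that $(\kappa,W,V_1,\dots,V_k,i^\star)$ is independent of $(V_1',\dots,V_k')$. Put*
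$$\mu=\Pr[i^\star\ne0],\qquad \delta=\Pr[i^\star\ne0,\ D_\kappa(y_{i^\star})=0].$$
*If $\mu\ge4\alpha$, then*
$$\delta\ge\frac\mu4\,Q\bigg(\sqrt{2\psi\Big(\log 2k,\ \log\frac\mu{2\alpha}\Big)}+\frac2\sigma\bigg). \tag{8}$$
*If $\mu=1$ and $\alpha<\zeta<1$, then*
$$\delta\ge(1-\zeta)^2\,Q\Big(\frac{rQ^{-1}(\zeta/k)-Q^{-1}(\alpha/\zeta)}\sigma\Big). \tag{9}$$

*Proof.* Condition on $\omega=(\kappa,W)$, and define
$$f_i(v)=\Pr[i^\star=i\mid\omega,V_i=v],\qquad g(v)=D_\kappa\Big(\tfrac{\sqrt s}\rho W+\sqrt{1-\tfrac s{\rho^2}}\;v\Big).$$
Let $p_i$ and $a$ be the Gaussian means of $f_i$ and $g$, and let $\bar p=\sum_{i=1}^kp_i\le1$. These are functions of $\omega$. We have $\mathbb E\bar p=\mu$, and $\mathbb Ea\le\alpha$ because $y_1$ is independent of the key.

By the independence hypothesis,
$$\Pr[i^\star=i,\ D_\kappa(y_i)=1\mid\omega]=\mathbb E\big[f_i(V_i)\,g(rV_i+\sigma V_i')\mid\omega\big].$$
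Subtracting this from $p_i$ and applying Borell's inequality gives
$$\Pr[i^\star=i,\ D_\kappa(y_i)=0\mid\omega]\ge\Gamma(p_i),\qquad \Gamma(p)=\int_0^pQ\Big(\frac{rQ^{-1}(\xi)-Q^{-1}(a)}\sigma\Big)\,d\xi .$$
The integrand is nondecreasing in $\xi$, so $\Gamma$ is convex. Apply Jensen's inequality, and then restrict the integral to $\xi\ge\zeta\bar p/k$. For $\bar p>0$ and any $\zeta\in(0,1)$, this gives
$$\sum_{i=1}^k\Gamma(p_i)\ge k\,\Gamma(\bar p/k)\ge(1-\zeta)\,\bar p\;Q\Big(\frac{rQ^{-1}(\zeta\bar p/k)-Q^{-1}(a)}\sigma\Big). \tag{10}$$

If $\mu=1$, then $\bar p=1$ almost surely. By Markov's inequality, $a\le\alpha/\zeta$ with probability at least $1-\zeta$. Taking expectations in (10) proves (9).

For (8), take $\zeta=1/2$ and $\alpha'=2\alpha/\mu\le1/2$. Let $G$ be the event that $\bar p>0$ and $a\le\alpha'\bar p$. Outside $G$ we have $\bar p\le a/\alpha'$, so
$$\mathbb E[\bar p\,\mathbf 1_G]\ge\mu-\alpha/\alpha'=\mu/2 .$$
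On $G$, put $w=\log(1/\bar p)\ge0$. By the quantile bounds following (3), and then by Lemma 8(1), the argument of $Q$ in (10) is at most
$$\sqrt{2\psi\big(\log2k+w,\ \log(1/\alpha')+w\big)}+\frac2\sigma\ \le\ \sqrt{2\psi\big(\log2k,\ \log(1/\alpha')\big)}+\frac2\sigma .$$
Taking expectations in (10) proves (8). ∎

**Lemma 14 (From the random instance to a generator).** *Let $(\mu,k)$ be one of the following:*

- *(a) $\mu=1$ and $k=N$;*
- *(b) integer powers of two with $\mu\le1\le k$ and $k\ge2\mu^2e^H$.*

*Let $\delta_0$ be the right side of (8) or (9), under the corresponding condition on $\mu$, and let $\xi>0$. For all large $d$, every level-$\alpha$ scheme with $N$ candidates has miss probability at least $\delta_0-\xi$ for some generator with $H_{\rm sem}(P)\ge H$ and some $\rho$-edit.*

*Proof.* Lemma 13 holds for every admissible pair $(s,\rho)$, and its bounds are continuous in that pair. Choose $s'<s$ and $\rho'>\rho$ so close to $s$ and $\rho$ that the bound drops by at most $\xi/3$. Build (7) with $(s',\rho')$. Let $K$ be a power of two with $K\ge2e^H$ and $N^2/K\le\xi/3$. The generator will be supported on finitely many of the points $x_i$, which are almost surely distinct. The edit sends each such $x_i$ to $y_i$ and fixes all other points.

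In case (a), let $P$ be uniform on $x_1,\dots,x_K$. The labels of the $N$ samples are independent of the vectors and the key, and they are distinct with probability at least $1-\xi/3$. Given distinct labels, rename them $1,\dots,N$ and let $i^\star$ be the selected one.

In case (b), give mass $\mu/k$ to each of $x_1,\dots,x_k$ and mass $(1-\mu)/K$ to each of $x_{k+1},\dots,x_{k+K}$. Let $i^\star$ be the label of the returned output if that label is at most $k$, and let $i^\star=0$ otherwise. Distortion-freeness holds for each realization of $P$, so $\Pr[i^\star\ne0]=\mu$.

In both cases, the selector's inputs are independent of the vectors $V_i'$, so Lemma 13 applies. Averaged over the instance, the miss probability is at least $\delta_0-2\xi/3$.

Call an instance *valid* if its support points are pairwise far and $\langle z(x_i),z(y_i)\rangle\ge\rho$ for each of them. As $d\to\infty$, the finitely many cosines involved converge in probability to $s'$ and $\rho'$, respectively. For large $d$, chosen independently of the scheme, the instance is therefore valid with probability at least $1-\xi/3$. Hence some valid instance has miss probability at least $\delta_0-\xi$.

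The edit of a valid instance is a $\rho$-edit. Two of its samples are close only when they are equal. This has probability $1/K$ in case (a) and at most $\mu^2/k+1/K$ in case (b). Both are at most $e^{-H}$. ∎

*Proof of Theorem 5.* If $\mathcal E=\psi(L,A)$, take case (a) of Lemma 14 and set $h=0$ and $x=L$.

Otherwise, let $h\in[0,A]$ attain the inner minimum in Definition 2, and set $x=(H-2h)_+$. Take case (b), with $\mu$ the least power of two that is at least $\min\{1,4e^{-h}\}$, and $k$ the least power of two that is at least $\max\{1,2\mu^2e^H\}$. Then $\mu\le8e^{-h}$ and $k\le256e^x$.

In both cases $\mathcal E=h+\psi(x,A-h)$, and
$$\mu\ge\max\{4\alpha,e^{-h}\},\qquad \log2k\le x+7,\qquad \log\frac\mu{2\alpha}\ge(A-h-1)_+ .$$
Since $\sqrt7+1<4$, it follows that
$$\sqrt{\psi\Big(\log2k,\ \log\frac\mu{2\alpha}\Big)}\le\sqrt{\psi(x,A-h)}+\frac4\sigma .$$
By (3), the right side of (8) then satisfies
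$$\delta_0\ge\frac14\exp\Big(-h-\tfrac12\big(\sqrt{2\psi(x,A-h)}+C\big)^2\Big)\ge\exp\big(-\mathcal E-O(1+\sqrt{\mathcal E})\big).$$
Lemma 14 with $\xi=\delta_0/2$ completes the proof. ∎

*Proof of Corollary 6.* The function $\mathcal E$ is continuous and homogeneous of degree one, and $\sqrt{L\log L}=o(A)$. Theorems 4 and 5 therefore give $\delta^*=\alpha^{\mathcal E(\nu,\eta,1)+o(1)}$.

Suppose $\min\{\nu,\eta\}>1/r^2$. Then $\psi(\nu,1)>0$, and the continuous function $h\mapsto h+\psi(\eta-2h,1-h)$ is positive on $[0,1]$. Thus $\mathcal E(\nu,\eta,1)>0$, and Theorem 4 gives the first part.

Suppose $\theta=\min\{\nu,\eta\}<1/r^2$. Apply Lemma 14 with $\mu=1$. Take $k=N$ if $\theta=\nu$, and otherwise take the least power of two $k\ge2e^H$. Then $\log k=(\theta+o(1))A$. For fixed $\zeta\in(0,1)$,
$$rQ^{-1}(\zeta/k)-Q^{-1}(\alpha/\zeta)=\big(r\sqrt\theta-1+o(1)\big)\sqrt{2A}\to-\infty .$$
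By (9), $\liminf\delta^*\ge(1-\zeta)^2$. Letting $\zeta\to0$ gives the second part. ∎

## Appendix E: Hash-Based Selection

In the scheme of Yossef et al., candidate $i$ receives the code $c_i\in\{0,1\}^M$ that records the sides of $M$ random hyperplanes on which its embedding lies. Each code $c$ has an independent uniform score $U_c$, and $n_c$ is the number of candidates with that code. The selector returns a uniform member of the occupied code that maximizes $(\log U_c)/n_c$. The detector accepts if some inspected code has score at least $\tau$. The set of inspected codes does not depend on the scores.

Their lemma on Gumbel selection over occupied codes states two facts, both conditional on the codes. Code $c$ wins with probability $n_c/N$. Given that it wins, its score is below $\tau$ with probability $\tau^{N/n_c}$.

*Proof of Proposition 7(1).* By this lemma and the symmetry of the candidates, $1-\mathrm{TPR}=\mathbb E\,\tau^{N/n_{c_1}}$. Yossef et al. also show that two independent candidates share a code with probability at most $q$, so $\mathbb En_{c_1}\le1+(N-1)q$.

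The concave function $\chi$ attains its maximum $\tau$ at $N$ and is therefore nondecreasing. Jensen's inequality gives
$$1-\mathrm{TPR}\le\mathbb E\chi(n_{c_1})\le\chi\big(1+(N-1)q\big).$$

To compare with (1), consider
$$\chi_0(k)=\tau-\frac{N/k-1}{N-1}\,(\tau-\tau^N).$$
This function is concave on $[1,N]$. It dominates $\tau^{N/k}$, because $x\mapsto\tau^x$ is convex. Hence $\chi\le\chi_0$, and $1-\chi_0(1+(N-1)q)$ is exactly the right side of (1). ∎

*Proof of Proposition 7(2).* By rotational invariance of the hyperplanes, every fixed input is accepted with the same probability $\alpha$. The detector always inspects the observed code, so $1-\tau\le\alpha$. Acceptance requires that one of the $2^M$ codes has score at least $\tau$. Thus $\mathrm{TPR}\le2^M\alpha$.

For the other bound, draw an edited version $y_i$ of every candidate in advance. Condition on the candidates, these versions, and the hyperplanes. Let $B_i$ be the event that some code other than $c_i$, among those inspected for $y_i$, has score at least $\tau$.

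As functions of $(U_c)_{c\ne c_i}$, the indicator of $B_i$ is nondecreasing and the conditional probability of selecting $i$ is nonincreasing. Harris's inequality gives $\Pr[i\text{ is selected},\,B_i]\le\Pr[B_i]/N$. The event $B_i$ implies that $y_i$ is accepted, and $y_i$ is independent of the hyperplanes and scores. After averaging and summing over $i$, these events contribute at most $\alpha$.

If $y_i$ is accepted and $B_i$ fails, the codes of $x_i$ and $y_i$ are within Hamming distance $b$. This is determined by the conditioned variables, given which $i$ is selected with probability $1/N$. Over the hyperplanes, the distance has law $\mathrm{Bin}(M,\arccos(\rho)/\pi)$. Summing over $i$ gives the binomial term.

Finally, if $M\le\frac12\log_2(1/\alpha)$, then $2^M\alpha\le\sqrt\alpha$. For larger $M$ and fixed $b$, the binomial probability tends to zero uniformly as $\alpha\to0$. ∎
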